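# On the Logarithmic Overshoot of Interlaced Greedy Methods for Factorized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed GRK-GRK and GRGS-GRK methods solve a factorized system $UV\beta=y$ by interlacing two greedy iterations. Each iteration alone decreases its error monotonically. We ask how much the error can grow when they are interlaced. For $U$ of full column rank, $V$ of full row rank and relaxation parameters $\omega,\alpha\in(0,2)$, we prove an exponential error bound that holds for every run. Its prefactor is logarithmic in the ratio $\Gamma=\|V\|_F^2/\min_i\|V^{(i)}\|^2$, where the earlier bound has $\sqrt\Gamma$. For GRK-GRK with $\omega\in(0,2)$ and $\alpha\in[1,3/2]$, the logarithm is attained by well-conditioned factors. For two orthogonal factors of order $k$, with maximal-distance selection and no relaxation, the worst error is $\pi^{-1}\ln k+O(1)$ times the initial one, and in $\ell^2$ the iterates can be unbounded. Passing the intermediate vector on only at iterations $1,2,4,8,\dots$ removes the logarithm and restores convergence in $\ell^2$.

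*2020 Mathematics Subject Classification.* 65F10, 65F20, 41A65, 42C15.

*Key words and phrases.* factorized linear systems, greedy randomized Kaczmarz, relaxation parameter, 2-variation, Rademacher–Menshov inequality.

## 1. Introduction

This paper concerns row and column iterations for the system

$$UV\beta=y\quad\text{with } U\in\mathbb R^{m\times k}\text{ and }V\in\mathbb R^{k\times n}.\tag{1.1}$$

Unless stated otherwise, both factors have rank $k$ and $U$ has no zero row. The least-norm least-squares solution is then $\beta_*=V^\dagger x_*$, where $x_*=U^\dagger y$. Ma, Needell and Ramdas [11] compute it by alternating single steps on the subsystems

$$Ux=y\qquad\text{and}\qquad Vb=x.\tag{1.2}$$

Their RK-RK method uses randomized Kaczmarz (RK) steps in both stages. Regularized and tensor versions are given in [4, 6]. Liu and Liu [10] replaced the random steps by relaxed forms of the greedy randomized Kaczmarz (GRK) and greedy randomized Gauss–Seidel (GRGS) steps of Bai and Wu [1, 2], and reported substantially smaller iteration counts.

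### 1.1. Motivation and contribution

A Kaczmarz iteration on a consistent system never moves away from the solution. The second stage of an interlaced method can, because its right-hand side keeps changing. In RK-RK the row of $V$ is drawn independently of that right-hand side, so the errors of the first stage are averaged. A greedy rule inspects the right-hand side before choosing, and it may read each entry just when that entry is least accurate. This suggests the following question.

*How large can the error of an interlaced greedy method become, and is it bounded independently of the dimension when the factors are well conditioned?*

We have not found this question in the literature. The bound in [10] allows growth by a factor of order $\sqrt\Gamma$, where $\Gamma\ge k$ is the ratio in the abstract and equals $k$ when the rows of $V$ have equal norms. We prove the following.

1. For both methods of [10] and all $\omega,\alpha\in(0,2)$, the factor is $O(1+\ln\Gamma)$ in every run (Theorem 3.1).
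2. For GRK($\omega$)-GRK($\alpha$), the order $\ln k$ is attained for every parameter pair admitted in [10], by factors with condition numbers at most $2$ and $7$ (Theorem 4.1).
3. For orthogonal factors, maximal-distance selection and no relaxation, the worst growth is $\pi^{-1}\ln k+O(1)$. For a fixed number $L$ of such factors it has order $(\ln k)^{L-1}$ (Theorem 4.2).
4. A dyadic variant with no additional parameter has a dimension-free prefactor. It loses a factor $4$ in the exponent of the bound (Theorem 3.5).
5. In $\ell^2$, with $U$ injective and $V$ surjective, the dyadic Kaczmarz variant converges on every consistent system. Ordinary interlacing converges if the first-stage error is $o(1/\ln t)$, and can diverge if it is $O(1/\ln t)$ (Theorems 3.7 and 4.3).

A greedy Kaczmarz iteration is a weak greedy algorithm in the sense of approximation theory [3, 14]. Stability of that algorithm for a fixed noisy target is studied in [15], whereas our target moves at every step. Our upper bounds adapt Jones's device of comparing with the step of smallest coefficient [8], and combine it with Young's estimate for Stieltjes sums [16]. The dyadic variant also uses the $\ell^1$ estimate of DeVore and Temlyakov [5].

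The logarithm is that of the Rademacher–Menshov inequality, and our examples use a Hilbert-type matrix, as the classical examples for that inequality do [9]. The constant $1/\pi$ is known from triangular truncation [12], which also appears in rate estimates for the cyclic Kaczmarz method [13]. The new point in the lower bounds is that the greedy rules themselves choose the extremal ordering and stopping times.

### 1.2. Notations

We write $A^{(i)}$, $A_{(j)}$, $A^\dagger$, $\|A\|_F$ and $\sigma_{\min}(A)$ for the $i$th row, $j$th column, pseudoinverse, Frobenius norm and least nonzero singular value of $A$. The $i$th entry of a vector $z$ is $z^{(i)}$, its Euclidean norm is $\|z\|$, and $e_i$ is the $i$th coordinate vector. Set $\bar\alpha=\alpha(2-\alpha)$ and

$$\gamma=\min_i\|V^{(i)}\|^2,\quad \Gamma=\frac{\|V\|_F^2}{\gamma},\quad \nu_U=\frac{\omega(2-\omega)\sigma_{\min}^2(U)}{2\|U\|_F^2},\quad \nu_V=\frac{\bar\alpha\,\sigma_{\min}^2(V)}{2\|V\|_F^2},\quad \nu=\min\{\nu_U,\nu_V\}.$$

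The *2-variation* $[z]_{s,t}$ of a sequence of vectors is defined by

$$[z]_{s,t}^2=\max_{s=t_0\le\dots\le t_p=t}\ \sum_{i<p}\|z_{t_{i+1}}-z_{t_i}\|^2 .$$

It is superadditive: $[z]_{s,u}^2+[z]_{u,t}^2\le[z]_{s,t}^2$ for $s\le u\le t$.

### 1.3. Paper outline

Section 2 recalls the methods and their known bounds. Section 3 proves the upper bounds. Section 4 gives examples in which the iterates can be computed exactly, and Section 5 concludes.

## 2. The interlaced methods for factorized linear system (1.1)

### 2.1. Relaxed GRK and GRGS methods

Consider a system $Az=c$ and a current iterate $z$. For GRK put $r=c-Az$ and $n_i=\|A^{(i)}\|$. For GRGS put $r=A^T(c-Az)$ and $n_i=\|A_{(i)}\|$. Call an index $i$ *admissible* if

$$\frac{|r^{(i)}|^2}{n_i^2}\ge\frac12\left(\max_j\frac{|r^{(j)}|^2}{n_j^2}+\frac{\|r\|^2}{\|A\|_F^2}\right).\tag{2.1}$$

The second term in parentheses is a weighted mean of the numbers in the maximum. Hence admissible indices exist, and each satisfies

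$$\frac{|r^{(i)}|^2}{n_i^2}\ge\frac12\max_j\frac{|r^{(j)}|^2}{n_j^2}\qquad\text{and}\qquad\frac{|r^{(i)}|^2}{n_i^2}\ge\frac{\|r\|^2}{\|A\|_F^2}.\tag{2.2}$$

A GRK($\omega$) step adds $\omega r^{(i)}n_i^{-2}(A^{(i)})^T$ to $z$, and a GRGS($\omega$) step adds $\omega r^{(i)}n_i^{-2}e_i$. In [1, 2, 10] the index is drawn from the admissible set with probability proportional to $|r^{(i)}|^2$.

By a *run* we mean any sequence of admissible choices. This includes the *maximal-distance rule*, which takes the least index maximizing $|r^{(i)}|/n_i$.

### 2.2. GRK($\omega$)-GRK($\alpha$) and GRGS($\omega$)-GRK($\alpha$) methods

Method 2.1 contains both methods of [10]. Whenever its first stage is GRK($\omega$), system (1.1) is assumed consistent.

> **Method 2.1** The Interlaced Greedy Methods for Factorized Linear System (1.1)
>
> **Input:** $U$, $V$, $y$, $\omega$, $\alpha$, $x_0=0$ and $b_0=0$.
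>
> 1. **for** $t=0,1,2,\dots$ **do**
> 2. Obtain $x_{t+1}$ from $x_t$ by a GRK($\omega$) step (respectively a GRGS($\omega$) step) on $Ux=y$
> 3. Obtain $b_{t+1}$ from $b_t$ by a GRK($\alpha$) step on $Vb=x_{t+1}$
> 4. **end for**

As in [10], errors are measured against

$$M=\frac{\|x_*\|}{\sigma_{\min}(V)}\ \text{ for a Kaczmarz first stage},\qquad M=\frac{\|Ux_*\|}{\sigma_{\min}(U)\sigma_{\min}(V)}\ \text{ for a GRGS first stage}.$$

In both cases $\|\beta_*\|\le M$, and the two quantities are comparable for well-conditioned factors.

For RK-RK on a consistent system, the analysis in [11] gives

$$\mathbb E\|b_{t+1}-\beta_*\|^2\le\Big(1-\frac{\sigma^2_{\min}(V)}{\|V\|_F^2}\Big)\mathbb E\|b_t-\beta_*\|^2+\frac{\mathbb E\|x_{t+1}-x_*\|^2}{\|V\|_F^2}.$$

Since $\|x_t-x_*\|\le\|x_*\|$, induction yields $\mathbb E\|b_t-\beta_*\|^2\le M^2$ for all $t$.

For Method 2.1 with $\omega\in(0,2)$ and $\alpha\in[1,3/2)$, Theorem 3.2 of [10] states that

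$$\mathbb E\|b_t-\beta_*\|^2\le\Big(1-(3\alpha-2\alpha^2)\frac{\sigma^2_{\min}(V)}{\|V\|_F^2}\Big)^t\|\beta_*\|^2+\frac{2\alpha-1}{3-2\alpha}\,\Gamma\,(1-2\nu_U)^tM^2.\tag{2.3}$$

The proof in [10, Lemma 3.5] computes the selection probabilities from $x_*-Vb_t$, whereas the method uses $x_{t+1}-Vb_t$. This dependence on $x_{t+1}$ is the effect studied here, and we do not use (2.3).

## 3. Error bounds for the interlaced greedy methods

### 3.1. A logarithmic bound

**Theorem 3.1.** *Let $U$ and $V$ have rank $k$, and let $\omega,\alpha\in(0,2)$. There is a constant $C$, depending only on $\omega$ and $\alpha$, such that every run of Method 2.1 satisfies*

$$\|b_t-\beta_*\|\le C\,(1+\ln\Gamma)\,(1+\nu t)\,e^{-\nu t}M\qquad\text{for all }t\ge0.$$

*In particular, $\sup_t\|b_t-\beta_*\|\le C(1+\ln\Gamma)M$.*

The proof rests on Lemmas 3.2 and 3.3, which we state in a setting that covers both stages. Let $\mathcal D$ be a set of unit vectors in a real Hilbert space, and put $\|q\|_{\mathcal D}=\sup_{a\in\mathcal D}|\langle q,a\rangle|$. We say that $(b_t)$ *pursues* $(w_t)$ with parameter $\alpha\in(0,2)$ if, with $q_t=w_t-b_t$,

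$$d_t:=b_{t+1}-b_t=\alpha\rho_ta_t,\qquad a_t\in\mathcal D,\qquad\rho_t=\langle q_t,a_t\rangle,\qquad\|q_t\|_{\mathcal D}\le\sqrt2\,|\rho_t|.$$

Write

$$S(s,t)=\sum_{s\le v<t}\rho_v^2,\qquad Q(s,t)=\big(\|q_t\|^2+\bar\alpha S(s,t)\big)^{1/2},\qquad c_\alpha=\sqrt{10/(2-\alpha)}.$$

Since $\langle q_v,d_v\rangle=\alpha\rho_v^2$, every vector $c$ satisfies

$$\|b_{v+1}-c\|^2-\|b_v-c\|^2=-\bar\alpha\rho_v^2+2\langle w_v-c,d_v\rangle.\tag{3.1}$$

The first lemma is the endpoint case of Young's argument [16].

**Lemma 3.2.** *Suppose that $z_s,\dots,z_t$ changes value at most $N$ times, where $N\ge1$. For $s\le u\le t$,*

$$\Big|\sum_{s\le v<t}\langle z_v-z_u,d_v\rangle\Big|\le(2+\ln N)\,[z]_{s,t}[b]_{s,t}.$$

*Proof.* Assume $s<t$. Choose $s=t_0<\dots<t_{p+1}=t$ with $p\le N$ so that $z$ is constant on each $[t_i,t_{i+1})$. The sum equals $\sum_{i=0}^p\langle z_{t_i}-z_u,b_{t_{i+1}}-b_{t_i}\rangle$.

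Deleting an interior point $t_i$ changes this expression by $\langle z_{t_i}-z_{t_{i-1}},b_{t_{i+1}}-b_{t_i}\rangle$. By the Cauchy–Schwarz inequality, one of these $p$ changes has modulus at most $[z]_{s,t}[b]_{s,t}/p$. Delete that point and repeat. The last remaining term is $\langle z_s-z_u,b_t-b_s\rangle$, so the total constant is at most $1+\sum_{i=1}^N1/i\le2+\ln N$. $\square$

**Lemma 3.3.** *Let $(b_v)$ pursue $(w_v)$ with parameter $\alpha$. Suppose that $z_s,\dots,z_t$ changes value at most $N$ times, where $N\ge1$, that $z_s=w_s$ and $z_t=w_t$, and that $\|w_v-z_v\|_{\mathcal D}\le\eta$ for $s\le v\le t$. Put*

$$\delta=(2+\ln N)[z]_{s,t}+\eta\sqrt{t-s}.$$

*Then*

$$Q(s,t)\le\|q_s\|+5c_\alpha\delta\qquad\text{and}\qquad[b]_{s,t}\le c_\alpha Q(s,t)+8\delta.\tag{3.2}$$

*In particular, $[b]_{s,t}\le c_\alpha\|q_s\|$ if the target is constant.*

*Proof.* Abbreviate $S=S(s,t)$, $Q=Q(s,t)$ and $B=[b]_{s,t}$. The finest partition shows that $\alpha^2S\le B^2$. Hence

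$$\alpha\sum_{s\le v<t}|\rho_v|\le\sqrt{t-s}\;B.\tag{3.3}$$

Let $s\le s'<t'\le t$, and let $u$ minimize $|\rho_u|$ on $[s',t')$. For every $v$ in this interval,

$$|\langle q_u,d_v\rangle|\le\sqrt2\,\alpha|\rho_u||\rho_v|\le\sqrt2\,\alpha\rho_v^2 .$$

Sum (3.1) with $c=b_u$ separately over $[s',u)$ and $[u,t')$, using

$$w_v-b_u=q_u+(z_v-z_u)+(w_v-z_v)-(w_u-z_u).$$

Apply Lemma 3.2 on each of the two intervals, and combine the results by superadditivity and the Cauchy–Schwarz inequality. Since $\bar\alpha+2\sqrt2\alpha\le5\alpha$, we get

$$\begin{aligned}\tfrac12\|b_{t'}-b_{s'}\|^2&\le\|b_{t'}-b_u\|^2+\|b_u-b_{s'}\|^2\\&\le5\alpha S(s',t')+2(2+\ln N)[z]_{s',t'}[b]_{s',t'}+4\eta\alpha\sum_{s'\le v<t'}|\rho_v|.\end{aligned}$$

Add these inequalities over a partition that attains $B$. Superadditivity, the Cauchy–Schwarz inequality and (3.3) give $B^2\le10\alpha S+8\delta B$. As $10\alpha S\le c_\alpha^2Q^2$, it follows that $B\le c_\alpha Q+8\delta$.

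Next, sum (3.1) over $[s,t)$ with $c=w_t=z_t$. By Lemma 3.2 and (3.3),

$$Q^2=\|b_s-w_t\|^2+2\sum_{s\le v<t}\langle w_v-z_t,d_v\rangle\le(\|q_s\|+\delta)^2+2\delta B.$$

Thus $Q^2\le(\|q_s\|+\delta)^2+16\delta^2+2c_\alpha\delta Q$, and so $Q\le\|q_s\|+(5+2c_\alpha)\delta$. Finally, $5+2c_\alpha\le5c_\alpha$. For a constant target take $z=w$, so that $\delta=0$. $\square$

*Proof of Theorem 3.1.* Write $\sigma=\sigma_{\min}(V)$. We may assume $M>0$, since otherwise all iterates vanish.

*The first stage.* By (2.2), a GRK sequence $(x_t)$ pursues the constant target $x_*$ with parameter $\omega$, where $\mathcal D$ consists of the normalized rows of $U$. For GRGS, the sequence $(Ux_t)$ pursues $Ux_*$, where $\mathcal D$ consists of the normalized columns. In either case, (2.2) and (3.1) show that each step multiplies the squared distance to the target by at most $1-2\nu_U$. Together with Lemma 3.3, this gives

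$$\|x_s-x_*\|\le\sigma Me^{-\nu_Us},\qquad[x]_{s,t}\le\varepsilon_s:=c_\omega\sigma Me^{-\nu_Us}\qquad(t\ge s).\tag{3.4}$$

*The second stage.* Put $w_t=V^\dagger x_{t+1}$. Since $V$ has full row rank, $Vw_t=x_{t+1}$. Hence $(b_t)$ pursues $(w_t)$, where $\mathcal D$ consists of the normalized rows of $V$. Also $q_t$ lies in the range of $V^T$, so (2.2) gives

$$\bar\alpha\rho_t^2\ge2\nu_V\|q_t\|^2.\tag{3.5}$$

Let $T=\lceil\|V\|_F^2/\sigma^2\rceil$ and $N=\lceil2\Gamma\rceil$, and fix $s\le t\le s+T$. Define $z_s=w_s$. For $s<v\le t$, set $z_v=w_v$ if $v=t$ or $\|V(w_v-z_{v-1})\|>\varepsilon_s/\sqrt N$, and set $z_v=z_{v-1}$ otherwise.

By (3.4) the threshold is exceeded fewer than $N$ times, so $z$ changes at most $N$ times. Moreover,

$$[z]_{s,t}\le\frac{\varepsilon_s}{\sigma},\qquad\|w_v-z_v\|_{\mathcal D}\le\eta:=\frac{\varepsilon_s}{\sqrt{N\gamma}},\qquad\eta\sqrt T\le\frac{\varepsilon_s}{\sigma}.$$

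Lemma 3.3 therefore yields

$$Q(s,t)\le\|q_s\|+\Delta_s,\qquad\Delta_s:=5c_\alpha c_\omega(5+\ln\Gamma)Me^{-\nu_Us}.\tag{3.6}$$

*Contraction on a window.* Put $Q_v=Q(v,t)$ for $s\le v\le t$. Applying (3.6) on $[v,t]$ gives $\|q_v\|\ge Q_v-\Delta_s$. By (3.5),

$$2Q_v(Q_v-Q_{v+1})\ge Q_v^2-Q_{v+1}^2=\bar\alpha\rho_v^2\ge2\nu_V\max\{Q_v-\Delta_s,0\}^2\ge2\nu_VQ_v(Q_v-2\Delta_s).$$

Hence $Q_{v+1}-2\Delta_s\le(1-\nu_V)(Q_v-2\Delta_s)$, which also holds when $Q_v=0$. Since $Q_t=\|q_t\|$ and $Q_s\le\|q_s\|+\Delta_s$, we obtain

$$\|q_t\|\le e^{-\nu_V(t-s)}\|q_s\|+2\Delta_s\qquad(s\le t\le s+T).$$

*Summation over windows.* We have $\bar\alpha/2\le\nu_VT\le1$. Iterating the last inequality gives, for every $t$,

$$\|q_t\|\le e^{-\nu_Vt}\|q_0\|+2e\Delta_0\sum_{0\le j\le t/T}e^{-\nu_UjT-\nu_V(t-jT)}.$$

If $\nu_V\ge2\nu_U$, the sum is at most $e^{-\nu t}/(1-e^{-\bar\alpha/4})$. Otherwise $\nu\ge\nu_V/2$, and the sum has at most $1+4\nu t/\bar\alpha$ terms, each at most $e^{-\nu t}$. The theorem follows because $\|q_0\|\le2M$ and $\|w_t-\beta_*\|\le Me^{-\nu_Ut}$. $\square$

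*Remark* 3.4. Full row rank of $V$ is needed. Let $k\ge5$, let $V=\mathbf 1\in\mathbb R^{k\times1}$ be the column of ones, and let $\omega=\alpha=1$. Take an orthogonal $U$ whose first row is parallel to $e_1+k^{-1/2}\mathbf 1$ and whose other rows have equal inner products with $\mathbf 1$. For $y=U\mathbf 1$ we have $\beta_*=M=1$ and $\Gamma=k$. In the first iteration only row $1$ is admissible in either stage. Thus $x_1=(\sqrt k\,e_1+\mathbf 1)/2$ and $b_1-\beta_*=(\sqrt k-1)/2$.

### 3.2. Dyadic interlacing

Section 4 shows that the logarithm cannot be removed from Theorem 3.1. It disappears if the second stage reads its right-hand side less often.

> **Method 3.1** The Dyadically Interlaced Greedy Methods
>
> **Input:** $U$, $V$, $y$, $\omega$, $\alpha$, $x_0=0$ and $b_0=0$.
>
> 1. **for** $t=0,1,2,\dots$ **do**
> 2. Obtain $x_{t+1}$ as in Method 2.1
> 3. If $t+1\in\{1,2,4,8,\dots\}$, set $\hat x=x_{t+1}$
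> 4. Obtain $b_{t+1}$ from $b_t$ by a GRK($\alpha$) step on $Vb=\hat x$
> 5. **end for**

**Theorem 3.5.** *Under the assumptions of Theorem 3.1, every run of Method 3.1 satisfies*

$$\|b_t-\beta_*\|\le Ce^{-\nu t/4}M\qquad\text{for all }t\ge0,$$

*where $C$ depends only on $\alpha$.*

The proof uses the fact that a greedy iteration forgets its past at a fixed rate per doubling of time. Put $T_j=2^j-1$.

**Lemma 3.6.** *Let $(b_t)$ pursue $(w_t)$ with parameter $\alpha$ and $b_0=0$. Suppose that $\delta_j\ge0$ and*

$$Q(s,t)\le\|q_s\|+\delta_j\qquad\text{whenever }T_j\le s\le t\le T_{j+1}.\tag{3.7}$$

*Let $g$ be a finite linear combination of elements of $\mathcal D$ whose coefficients have absolute sum $G$, and put*

$$R_j=\max_{T_j\le v<T_{j+1}}\|w_v-g\|+2^{-j/2}G,\qquad\lambda=(1-\bar\alpha/132)^{1/2}.$$

*Then, with an absolute constant $C$,*

$$\|q_t\|\le C\sum_{j=0}^J\lambda^{J-j}(R_j+\delta_j)\qquad(T_J\le t\le T_{J+1}).$$

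*Proof.* Let $S_j=S(T_j,T_{j+1})$ and $E_j=R_j+\delta_j$. Define

$$Y_0=0,\qquad Y_{j+1}=S_j+\frac{Y_j}{\sqrt2}=\sum_{i\le j}2^{(i-j)/2}S_i,\qquad\Phi_j^2=\|q_{T_j}\|^2+\bar\alpha Y_j.$$

By (3.7), $\Phi_{j+1}^2\le(\|q_{T_j}\|+\delta_j)^2+\bar\alpha Y_j/\sqrt2$. Therefore

$$\Phi_{j+1}\le\big(\Phi_j^2-\bar\alpha Y_j/4\big)^{1/2}+\delta_j.\tag{3.8}$$

Let $u$ minimize $|\rho_u|$ on $[T_j,T_{j+1})$. Then $\|q_u\|_{\mathcal D}\le\sqrt2\,2^{-j/2}Y_{j+1}^{1/2}$. Two applications of the Cauchy–Schwarz inequality give

$$\sum_{v<u}|\rho_v|\le\sum_{i\le j}2^{i/2}S_i^{1/2}\le2\cdot2^{j/2}Y_{j+1}^{1/2}.$$

Since $b_u=\alpha\sum_{v<u}\rho_va_v$, we obtain

$$\|q_u\|^2=\langle q_u,w_u-g\rangle+\langle q_u,g\rangle-\langle q_u,b_u\rangle\le R_j\|q_u\|+\sqrt2R_jY_{j+1}^{1/2}+6Y_{j+1}.$$

Thus $\|q_u\|\le R_j+4Y_{j+1}^{1/2}$. By (3.7), $\|q_{T_{j+1}}\|\le E_j+4Y_{j+1}^{1/2}$, so

$$\Phi_{j+1}^2\le2E_j^2+33Y_{j+1}.$$

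Use this inequality, with $j-1$ in place of $j$, to bound $Y_j$ from below in (3.8). The result is $\Phi_{j+1}\le\lambda\Phi_j+E_{j-1}+E_j$ for $j\ge1$. Also $\Phi_0\le R_0$, $\Phi_1\le E_0$ and $\|q_t\|\le\Phi_J+\delta_J$. Since $\lambda>1/2$, iteration proves the lemma. $\square$

*Proof of Theorem 3.5.* Now $w_t=V^\dagger x_{2^j}$ for $T_j\le t<T_{j+1}$. By (3.1) and (3.4), condition (3.7) holds with

$$\delta_j=\|w_{T_{j+1}}-w_{T_j}\|\le2Me^{-\nu_U2^j}.$$

Take $g=0$ in Lemma 3.6, so that $R_j\le2M$. This gives $\sup_t\|q_t\|\le C'M$, with $C'$ depending only on $\alpha$. For $T_{j+1}\le t<T_{j+2}$, (3.1) and (3.5) give

$$\|q_t\|\le\|q_{T_{j+1}}\|\le e^{-\nu_V2^j}\|q_{T_j}\|+\delta_j\le(C'+2)Me^{-\nu2^j}.$$

Here $2^j>t/4$ and $\|w_t-\beta_*\|\le Me^{-\nu2^j}$. The case $t=0$ is immediate. $\square$

### 3.3. Infinite systems

In $\ell^2$ we call a row admissible if its normalized residual has modulus at least $1/\sqrt2$ times the supremum of these moduli. This is (2.1) without its Frobenius term.

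**Theorem 3.7.** *Let $U$ and $V$ be bounded operators on $\ell^2$, where $U$ is injective and has no zero row and $V$ is surjective. Let $y=Ux_*$ and $\beta_*=V^\dagger x_*$, and use Kaczmarz steps with $\omega,\alpha\in(0,2)$. In every run, $x_t\to x_*$ and the following hold.*

(a) *For Method 3.1, $b_t\to\beta_*$.*

(b) *For Method 2.1, $b_t\to\beta_*$ provided that $\|x_t-x_*\|=o(1/\ln t)$.*

*Proof.* By Lemma 3.3, $(x_t)$ has bounded 2-variation and is therefore a Cauchy sequence. Its selected normalized residuals tend to zero, so the limit solves $Ux=y$ and equals $x_*$. Hence $w_t\to\beta_*$.

In case (a), (3.7) holds with $\delta_j=\|w_{T_{j+1}}-w_{T_j}\|$. In case (b), Lemma 3.3 with $z=w$ and $N=2^j$ gives (3.7) with

$$\delta_j=5c_\alpha c_\omega(2+j)\|V^\dagger\|\,\|x_{2^j}-x_*\|.$$

In both cases $\delta_j\to0$. Lemma 3.6 now gives $\limsup_t\|q_t\|\le C(1-\lambda)^{-1}\|\beta_*-g\|$ for every finite combination $g$ of rows of $V$. Such combinations are dense in $(\ker V)^\perp$, which contains $\beta_*$. $\square$

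## 4. Worst-case examples

In this section, iteration $t$ is the one that produces $x_t$ and $b_t$. In the first example only one row is admissible at each of the relevant steps, so the randomization in GRK has no effect.

**Theorem 4.1.** *Let $\omega\in(0,2)$ and $\alpha\in[1,3/2]$. There is $c=c(\omega)>0$ with the following property. For every sufficiently large $k$ there is a consistent system (1.1) with $m=n=k+1$, whose factors have unit rows and spectral condition numbers $\kappa(U)\le2$ and $\kappa(V)\le7$, such that every run of GRK($\omega$)-GRK($\alpha$) satisfies*

$$\max_{t\le k}\|b_t-\beta_*\|\ge cM\ln k=cM\ln\Gamma.$$

Interlacing extends to a product $A_1\cdots A_L\beta=y$. Put $x^{[0]}=y$ and start $x^{[1]},\dots,x^{[L]}$ at zero. Each iteration makes one step on $A_lx^{[l]}=x^{[l-1]}$ for $l=1,\dots,L$ in turn.

**Theorem 4.2.** *Use Kaczmarz steps with the maximal-distance rule and all relaxation parameters equal to $1$. Let $\Theta_L(k)$ be the supremum of $\|x_t^{[L]}-\beta_*\|/\|\beta_*\|$ over all $t$, all $y\ne0$ and all orthogonal $k\times k$ factors $A_1,\dots,A_L$. As $k\to\infty$,*

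$$\Theta_2(k)=\frac{\ln k}{\pi}+O(1),$$

*and for every fixed $L\ge2$ there is a constant $C_L$ such that*

$$(1-o(1))\Big(\frac{\ln k}\pi\Big)^{L-1}\le\Theta_L(k)\le C_L(\ln k)^{L-1}.$$

**Theorem 4.3.** *Consider Method 2.1 on $\ell^2$ with $V=I$, Kaczmarz steps, $\omega=\alpha=1$ and the maximal-distance rule. There is an orthogonal operator $U$ with the following properties.*

(a) *For some $y\in\ell^2$, $\|x_t-x_*\|=O(1/\ln t)$ but $b_t\not\to\beta_*$.*

(b) *For some $y\in\ell^2$, the sequence $(b_t)$ is unbounded.*

All three proofs use one orthonormal system. For $0<\tau\le1/2$ and $j\in\mathbb Z$, put

$$f(j)=\frac{\sin\pi\tau}{k\sin(\pi(j+\tau)/k)},\qquad F_t=\sum_{j=0}^{t-1}f(j).$$

Define $h_1,\dots,h_k\in\mathbb R^k$ by $h_i^{(j)}=f(j-i)$. The function $f$ is positive on $[0,k-1]$ and negative on $[-k,-1]$, and $|f|\le f(0)$. Since $\sin x\le x$,

$$F_t\ge\frac{\sin\pi\tau}{\pi}\ln t,\qquad\Big(\frac1N\sum_{t=1}^NF_t^2\Big)^{1/2}\ge\frac{\sin\pi\tau}{\pi}(\ln N-1)\qquad(1\le t,N\le k).\tag{4.1}$$

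**Lemma 4.4.** *The vectors $h_i$ are orthonormal. Moreover, let $t\le k/4$, $0\le c_1\le\dots\le c_t$ and $1\le j\le k$. If $\mathcal I$ is either $\{1,\dots,\min(j,t)\}$ or $\{i:j<i\le t\}$, then*

$$\sum_{i\in\mathcal I}c_i|f(j-i)|\le\sum_{l=0}^{|\mathcal I|-1}c_{t-l}f(l).\tag{4.2}$$

*Proof.* The classical identity $\sum_{j=0}^{k-1}\csc^2(\pi(j+\tau)/k)=k^2\csc^2\pi\tau$ gives $\|h_i\|=1$. For $i\ne i'$, the product $f(j-i)f(j-i')$ is a constant multiple of

$$\cot\frac{\pi(j-i+\tau)}k-\cot\frac{\pi(j-i'+\tau)}k,$$

whose sum over $j$ vanishes by periodicity.

The points $j-i+\tau$ with $i\in\mathcal I$ are spaced by $1$, and they all lie in $(0,k)$ or all lie in $(-k,0)$. The value $|f(j-i)|$ is a decreasing function of the distance from $j-i+\tau$ to $k\mathbb Z$. If the points lie on one side of the midpoint of their interval, their distances, in increasing order, are at least $\tau,1+\tau,2+\tau,\dots$. Otherwise all distances are at least $k/2-t\ge t$.

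In both cases the decreasing rearrangement of the values $|f(j-i)|$ is bounded termwise by $f(0),f(1),\dots$. The rearrangement inequality gives (4.2). $\square$

*Proof of Theorem 4.1.* Take $\tau=1/8$. As $k\to\infty$, $f(1)/f(0)\to1/9$ and $|f(-1)|/f(0)\to1/7$. We may therefore assume

$$f(1)\le f(0)/8,\qquad|f(-1)|\le f(0)/6.$$

*The first stage.* Let $0<\theta\le\min\{\omega,1/50\}$, $\chi=\sqrt{1+\theta^2}$ and $\bar y=\chi-\omega\theta/\chi$. Then $0<\bar y<1$. Let $U$ have the rows

$$u_1=h_1,\qquad u_i=(h_i-\theta h_{i-1})/\chi\quad(2\le i\le k),\qquad u_{k+1}=u_k,$$

and let $y=(1,\bar y,\dots,\bar y)^T$. The first $k$ rows form a matrix with singular values in $[(1-\theta)/\chi,1+\theta]$. Hence the system is consistent, $\kappa(U)\le2$ and $\|x_*\|\le2\sqrt k$.

For $1\le t\le k-2$, consider the residual $y-Ux_t$ at the vector

$$x_t=\omega\Big((1-\theta)\sum_{i\le t}h_i+\theta h_t\Big).\tag{4.3}$$

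It equals $\chi$ in row $t+1$ and $\bar y$ in all later rows. In rows $i\le t$ it equals $1-\omega+O(\theta)$, with an absolute implied constant. Since $|1-\omega|<1$ and $\bar y=1-O(\theta)$, we can fix $\theta=\theta(\omega)$ so that these last residuals have modulus at most $\bar y$. At $x_0=0$ the residual is $1$ in the first row and $\bar y$ elsewhere.

Put $N=\lfloor k\min\{1/4,1-\bar y^2\}\rfloor$. For $0\le t<N$, the right side of (2.1) is at least

$$\tfrac12\big(1+\bar y^2-t/k\big)>\bar y^2 .$$

So only row $t+1$ is admissible, and the step on it produces (4.3) with $t+1$ in place of $t$. By induction, (4.3) holds for $1\le t\le N$.

*The right-hand sides.* Put $P_t=x_t^{(t)}=\omega((1-\theta)F_t+\theta f(0))$, so that $P_1=\omega f(0)$. For $t\le N$ we have:

(i) $|x_t^{(j)}|\le P_t$ for all $j$.

(ii) For $t\ge2$, the differences $P_t-P_{t-1}=\omega(1-\theta)f(t-1)$ are positive, decreasing and at most $P_1/8$. In particular, $P_{t-1}\ge\frac89P_t$.

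(iii) $|x_t^{(t-1)}-P_{t-1}|=\omega|f(-1)-\theta f(0)|\le P_1/5$ for $t\ge2$.

(iv) $x_t^{(j)}\ge P_1-P_t$ for $j<t$.

Statements (ii) and (iii) are immediate. For (i), Lemma 4.4 bounds both the sum of the positive terms and the modulus of the sum of the negative terms of $\sum_{i\le t}f(j-i)$ by $F_t$. For (iv), the inequality $|f(-l)|\le f(l-1)$ for $2\le l<t$ gives

$$\sum_{i\le t}f(j-i)\ge\tfrac56f(0)-(F_t-f(0)).$$

Hence $x_t^{(j)}\ge\big(\frac56(1-\theta)-\theta\big)P_1-(P_t-P_1)\ge P_1-P_t$.

*The second stage.* Let $V$ have the rows $v_j=\frac45e_j-\frac35e_{j+1}$ for $1\le j\le k$. Then $VV^T$ is tridiagonal, with diagonal entries $1$ and off-diagonal entries $-\mu$, where $\mu=12/25$. The singular values of $V$ lie in $[1/5,7/5]$, so $\kappa(V)\le7$ and $M\le10\sqrt k$.

Define $r_0=0$ and $r_t=P_t+\alpha\mu r_{t-1}$, and let $D_t=r_t-r_{t-1}$. Then $D_1=P_1$ and $D_2\le(\frac18+\frac{18}{25})P_1\le D_1$. By (ii) and induction, $D_t$ is positive and nonincreasing. Since $\frac89\alpha\mu\ge\frac{32}{75}$, (ii) also gives

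$$P_t\le\tfrac{75}{107}\,r_t\quad(t\ge2),\qquad P_t\le\tfrac58\,r_t\quad(t\ge3).\tag{4.4}$$

We claim that $b_t=\alpha\sum_{j\le t}r_jv_j$ for $t\le N$. Assume this for $t-1$, and let $R=x_t-Vb_{t-1}$. Then $R^{(t)}=P_t+\alpha\mu r_{t-1}=r_t$. If $t=1$, all other entries have modulus at most $r_1/6$. For $t\ge2$ there are three cases.

- If $j>t$, then $|R^{(j)}|=|x_t^{(j)}|\le\frac{75}{107}r_t$ by (i) and (4.4).
- If $j=t-1$, then $R^{(j)}=x_t^{(t-1)}-P_{t-1}+(1-\alpha)r_{t-1}$. By (iii), $|R^{(j)}|\le0.7\,r_t$.
- If $j\le t-2$, then $R^{(j)}=x_t^{(j)}-\alpha\big((1-2\mu)r_j+\mu(D_j-D_{j+1})\big)$. The subtracted term lies in $[0,\,0.06\,r_t+P_1]$. By (i), (iv) and (4.4), $|R^{(j)}|\le P_t+0.06\,r_t\le0.685\,r_t$.

Each of these constants is less than $1/\sqrt2$. By (2.2), only row $t$ is admissible, which proves the claim.

Finally, $r_t\ge P_t\ge\omega(1-\theta)F_t$. By (4.1),

$$\|b_N\|\ge\frac15\Big(\sum_{t\le N}r_t^2\Big)^{1/2}\ge\frac{\omega(1-\theta)\sin(\pi/8)}{5\pi}\sqrt N(\ln N-1).$$

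Since $N/k$ tends to a positive limit depending only on $\omega$, and $\|\beta_*\|\le M\le10\sqrt k$, the theorem follows. $\square$

*Proof of Theorem 4.2.* For the lower bounds take $\tau=1/2$ and $N=\lfloor k/4\rfloor$. Let every factor have the rows $h_1,\dots,h_k$, and let $y=e_1+\dots+e_N$. Then $\|\beta_*\|=\sqrt N$, and the first stage produces $\sum_{i\le t}h_i$ for $t\le N$.

Suppose that some stage produces $\sum_{i\le t}c_ih_i$ for $t\le N$, with $(c_i)$ positive and nondecreasing. We show that the next stage produces $\sum_{i\le t}c'_ih_i$, where

$$c'_t=\sum_{l<t}c_{t-l}f(l)$$

is again positive and nondecreasing. Assume this holds through iteration $t-1$. In iteration $t$, the residual in row $t$ is $c'_t$. By (4.2), it has modulus at most $c'_t$ in each row $j>t$. In a row $j<t$ it equals $\sum_{j<i\le t}c_if(j-i)$, whose modulus is strictly less than $c'_t$, again by (4.2). So row $t$ is selected, as required.

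The coefficients of the second stage are $F_t$, and (4.1) gives $\Theta_2(k)\ge(\ln N-1)/\pi-1$. The coefficients of stage $L$ are

$$\sum_{\substack{l_1,\dots,l_{L-1}\ge0\\ l_1+\dots+l_{L-1}<t}}f(l_1)\cdots f(l_{L-1})\ge F_{\lceil t/L\rceil}^{\,L-1}.$$

Applying (4.1) for $N/\ln N\le t\le N$ gives the lower bound for general $L$.

For the upper bounds, note that a step on an orthogonal factor annihilates one residual entry and leaves the others unchanged. Hence stage $l$ is stationary after $lk$ iterations. Let $B_l$ be the 2-variation of its whole trajectory. Lemma 3.3, with $z=w$ and at most $Lk$ changes, gives

$$B_1\le\sqrt{10}\,\|y\|,\qquad B_{l+1}\le C(2+\ln(Lk))B_l,$$

where $C$ is absolute. Here we used that the initial distance of stage $l+1$ from its target is $\|x_1^{[l]}\|\le B_l$. Since $\|x_t^{[L]}\|\le B_L$, this proves the upper bound for general $L$.

For $L=2$ we use the known square-root factorization of the summation matrix; see, for example, [7]. Number the rows $u_i$ of $U=A_1$ so that $x_t=\sum_{i\le t}c_iu_i$ for $t\le k$. With $V=A_2$, entry $j$ of $Vb_t$ equals $x_{t_j}^{(j)}$ for some $t_j\in\{0,\dots,k\}$.

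The numbers $a_l=4^{-l}\binom{2l}l$ satisfy $\sum_{l=0}^ra_la_{r-l}=1$ for every $r\ge0$, and $a_l^2\le1/(\pi l)$ for $l\ge1$. Put $z_l=\sum_{i=l}^ka_{i-l}c_iu_i$ and $\Pi=\sum_{l<k}a_l^2$. Then

$$(x_*-Vb_t)^{(j)}=\sum_{i>t_j}c_iu_i^{(j)}=\sum_{l=t_j+1}^ka_{l-t_j-1}z_l^{(j)}.$$

By the Cauchy–Schwarz inequality and orthonormality,

$$\|b_t-\beta_*\|^2\le\Pi\sum_{l=1}^k\|z_l\|^2\le\Pi^2\|\beta_*\|^2 .$$

Since $\Pi\le1+(1+\ln k)/\pi$, the proof is complete. $\square$

*Proof of Theorem 4.3.* Let $N_1=2$ and $N_{p+1}=128N_p^2$. Set

$$U=W_1\oplus H_1\oplus W_2\oplus H_2\oplus\cdots.$$

Here $W_p$ is an orthogonal Sylvester–Hadamard matrix of order $64N_p^2$, with entries $\pm1/(8N_p)$. The matrix $H_p$ has the rows $h_i$ for $k=4N_p$ and $\tau=1/2$. The blocks preceding $W_p$ have total order at most $N_p$.

Let $\epsilon_p=(\ln N_p)^{-1}$ in case (a) and $\epsilon_p=(\ln N_p)^{-1/2}$ in case (b), and put $c_p=\epsilon_p/\sqrt{N_p}$. Let $y$ equal $c_p$ on the first $N_p$ rows of $W_p$ and on the first $N_p$ rows of $H_p$, and zero elsewhere. Since $\epsilon_{p+1}^2\le\epsilon_p^2/2$, we have $y\in\ell^2$.

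The first stage visits the nonzero entries of $y$ in their natural order. Call the $2N_p$ iterations spent on $W_p$ and $H_p$ phase $p$. During this phase,

$$t\le4N_p\qquad\text{and}\qquad\|x_t-x_*\|^2\le2\sum_{i\ge p}\epsilon_i^2\le4\epsilon_p^2.$$

This gives the first-stage rate in (a).

On the coordinates of $W_p$, the entries of $x_t$ never exceed $c_p/8$ in modulus. Each entry of $b_t$ is a past or present value of the same entry of $x$. So the second-stage residual on these coordinates has modulus at most $c_p/4$.

During the first half of phase $p$, the residual vanishes on $H_p$ and on all later blocks, and $x_t$ is constant on the earlier blocks. While some earlier coordinate has a residual of modulus above $c_p/4$, one such coordinate is selected and its residual is annihilated permanently. There are at most $N_p$ earlier coordinates, so no such residual remains when the first half ends.

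In the second half, the two-factor example from the proof of Theorem 4.2, scaled by $c_p$, runs on $H_p$. Its selected residuals are $c_pF_i\ge c_pf(0)\ge2c_p/\pi>c_p/4$, so no other block interferes. By (4.1), at the end of phase $p$,

$$\|b_t-\beta_*\|\ge\epsilon_p\Big(\frac{\ln N_p-1}\pi-1\Big).$$

As $p\to\infty$, the right side tends to $1/\pi$ in case (a) and to infinity in case (b). $\square$

## 5. Conclusion

Interlacing two greedy iterations can enlarge the error by an unbounded factor even when both matrices are well conditioned, whereas RK-RK has a dimension-free mean-square bound. For factors of rank $k$ and $\omega,\alpha\in(0,2)$, the error is at most of order $(1+\ln\Gamma)M$. This order is exact for GRK($\omega$)-GRK($\alpha$) throughout the parameter range of [10]. For two finite factors the effect is mild. With orthogonal factors and maximal-distance selection, it compounds with the number of factors and can cause divergence in $\ell^2$. Dyadic interlacing removes it for two factors without any spectral information.

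We have not proved a matching lower bound for GRGS($\omega$)-GRK($\alpha$), or for $\alpha$ outside $[1,3/2]$. Whether the logarithm is needed in those cases remains open.
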